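# LAD-Shap: Faithful Shapley Indices Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value, and its extension Faith-Shap to interactions, are the coefficients of a weighted least squares fit to a value function. The Shapley axioms are known to determine the weights, but the square is taken for granted. We ask which losses the axioms allow. Letting every coalition have its own smooth loss, we show that efficiency, symmetry and dummy hold exactly when all coalitions share one loss, weighted by the Shapley kernel. Only linearity calls for the square. We then study the least absolute deviation index, LAD-Shap, which keeps the other three axioms and is robust to gross errors. For every interaction order, we find the exact limit on the kernel mass of corrupted coalitions that any index can tolerate. Our main result is that first-order LAD-Shap attains this limit for every number of features, although it is defined by convex programming. The same statement is false for Banzhaf weights. At higher orders, LAD-Shap tolerates a positive mass that does not depend on the number of features.

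## 1 Introduction

A common way to explain a prediction is to evaluate the model on subsets of its features and fit a simple function to the results. With a linear function, squared error and the weights known as the Shapley kernel, the fitted coefficients are the Shapley values (Charnes et al., 1988; Lundberg and Lee, 2017). Tsai et al. (2023) fit polynomials instead. They prove that, among weighted least squares fits, only the Shapley kernel satisfies linearity, symmetry, dummy and efficiency, and they call the resulting index Faith-Shap.

This theorem derives the weights from axioms, but it assumes that unfaithfulness is measured by squared error. The assumption has a cost. Most coalitions correspond to inputs unlike the training data, where a model may behave erratically or may be built to mislead (Slack et al., 2020). One such coalition can move a least squares fit arbitrarily far.

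In this work, we ask whether the axioms need the square, and what is gained without it. We first show that the Shapley kernel is not tied to squared error. It yields the dummy axiom for every strictly convex loss, and for every smooth loss it is the only choice compatible with symmetry and dummy. This also extends the uniqueness of Faith-Shap from least squares to all smooth coalition-wise losses.

We then turn to the absolute loss. Suppose that a game is additive except on an unknown family of coalitions, where its values are arbitrary. In the natural normalization of the kernel, no method can always recover the additive game if this family has mass 1. We prove that LAD-Shap recovers it exactly whenever the mass is less than 1. Least absolute deviation regression does not generally reach the limit set by identifiability, and the proof rests on a sharp inequality for the Shapley kernel.

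## 2 Preliminaries

### 2.1 Notations

Let $d\ge2$ and let $v:2^{[d]}\to\mathbb R$ be a value function. We identify a coalition with its indicator vector $x\in\{0,1\}^d$, and write $\mathcal C$ for the family of coalitions other than $\emptyset$ and $[d]$.

Let $\mathcal P_\ell$ be the space of multilinear polynomials of degree at most $\ell$, of dimension $d_\ell=\sum_{j\le\ell}\binom dj$. Let $\mathcal P^0_\ell$ consist of those that vanish at $\emptyset$ and $[d]$. Thus $\mathcal P_1^0$ consists of the functions $\sum_i\phi_ix_i$ with $\sum_i\phi_i=0$.

An *index* of order $\ell$ assigns to each $v$ a polynomial $f=\sum_{|T|\le\ell}\mathcal E_T\prod_{i\in T}x_i$, whose coefficients are the scores. We call $f\in\mathcal P_\ell$ *feasible* if it agrees with $v$ at $\emptyset$ and $[d]$. Finally, $\mathbb E_t$ and $\mathbb P_t$ refer to independent Bernoulli$(t)$ coordinates, and $y_+=\max(y,0)$.

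### 2.2 Definitions

**Definition 1** (Shapley kernel). For $S\in\mathcal C$ with $|S|=s$, let
$$\mu(S)=\mu_s=\mathrm B(s,d-s)=\frac{(s-1)!\,(d-s-1)!}{(d-1)!}.$$
The *mass* of $\mathcal B\subseteq\mathcal C$ is $\mu(\mathcal B)=\sum_{S\in\mathcal B}\mu(S)$. We write $\langle h\rangle=\sum_{S\in\mathcal C}\mu(S)h(S)$ and $\|h\|_\mu=\langle h^2\rangle^{1/2}$.

The kernel satisfies
$$(d-1-s)\,\mu_{s+1}=s\,\mu_s\qquad(1\le s\le d-2),\tag{1}$$
and the beta integral gives
$$\langle h\rangle=\int_0^1\frac{\mathbb E_t\,h}{t(1-t)}\,dt\qquad\text{whenever }h(\emptyset)=h([d])=0.\tag{2}$$
With this normalization, masses do not change when features are added. The coalitions that contain $a\ge1$ given features and omit $b\ge1$ others have mass $\mathrm B(a,b)$ for every $d$. The coalitions of size $s$ have mass $\frac1s+\frac1{d-s}$.

**Definition 2** (Tolerance). An index of order $\ell$ *tolerates mass* $\rho$ if it returns $g$ whenever $v$ agrees with some $g\in\mathcal P_\ell$ outside a family $\mathcal B\subseteq\mathcal C$ with $\mu(\mathcal B)\le\rho$.

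The index does not know $\mathcal B$, and the values on $\mathcal B$ are unrestricted. The values at $\emptyset$ and $[d]$ are trusted, as efficiency requires.

## 3 Background: Axioms and Least Squares

In terms of polynomials, the axioms of Tsai et al. (2023) read as follows. Each is imposed at all orders $\ell\in[d]$.

- **Linearity:** the map $v\mapsto f$ is linear.
- **Symmetry:** if $v$ is invariant under exchanging two features, so is $f$.
- **Dummy:** if $v$ does not depend on $x_i$, neither does $f$.
- **Efficiency:** $f$ is feasible.

Faith-Shap is the feasible minimizer of $\|v-f\|_\mu$. It satisfies all four axioms, and for $\ell=1$ it is the Shapley value.

**Challenge: Sensitivity to One Coalition:** For each $S\in\mathcal C$, some element of $\mathcal P^0_\ell$ is nonzero at $S$. The indicator of $S$ therefore has a nonzero projection on $\mathcal P_\ell^0$, and changing $v(S)$ alone moves Faith-Shap without bound.

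## 4 Faithful Indices for General Losses

**Definition 3** (Loss-faithful indices). A *smooth loss* is a function $L(r)=\int_0^r\psi$, where $\psi$ is an increasing homeomorphism of $\mathbb R$ with $\psi(0)=0$. Given a smooth loss $L_S$ for each $S\in\mathcal C$, the *loss-faithful index* returns the feasible minimizer of
$$\sum_{S\in\mathcal C}L_S\big(v(S)-f(S)\big).$$

By strict convexity and coercivity, the minimizer exists and is unique. It is characterized by
$$\sum_{S\in\mathcal C}\psi_S\big(v(S)-f(S)\big)\,g(S)=0\qquad\text{for all }g\in\mathcal P^0_\ell.\tag{3}$$
Weighted least squares is the case where every $L_S$ is quadratic.

### 4.1 Axiomatic Characterization

The reason for the Shapley kernel is that a dummy feature can copy another feature at no average cost.

**Proposition 4.** Let $L:\mathbb R\to[0,\infty)$ satisfy $L(0)=0$, and put $J(f)=\langle L(v-f)\rangle$. Suppose that $v$ does not depend on $x_i$. For feasible $f$, let $f_j$ result from substituting $x_j$ for $x_i$. Then each $f_j$ is feasible, and
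$$\frac1{d-1}\sum_{j\ne i}J(f_j)\le J(f).$$
In particular, if $J$ has a unique feasible minimizer, that minimizer does not depend on $x_i$.

**Theorem 5.** Let $d\ge3$. A loss-faithful index satisfies symmetry and dummy if and only if $L_S=\mu(S)L$ for a single smooth loss $L$. It also satisfies linearity if and only if $L$ is quadratic, in which case it is Faith-Shap.

**The LAD-Shap Index:** The absolute loss is not smooth and may have several minimizers. Proposition 4 also tells us how to break the ties.

**Definition 6** (LAD-Shap). Among the feasible minimizers of $\langle|v-f|\rangle$, LAD-Shap returns the one with the smallest $\|v-f\|_\mu$.

**Proposition 7.** LAD-Shap satisfies efficiency, symmetry and dummy. If it returns $f$ for $v$, it returns $cf+g$ for $cv+g$, for all $c\in\mathbb R$ and $g\in\mathcal P_\ell$. At order one, the score of each feature lies between its smallest and largest marginal contribution.

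### 4.2 Robustness

We first determine how much corruption any index can tolerate.

**Theorem 8.** Let $d\ge2\ell$. Some index of order $\ell$ tolerates mass $\rho$ if and only if
$$\rho<r_\ell:=2^{\ell-1}\mathrm B(\ell,\ell).$$

Thus $r_1=1$, $r_2=1/3$ and $r_3=2/15$. The index used in the proof minimizes the mass of the coalitions where $f\ne v$, which is a nonconvex problem. Our main result says that at order one, its convex relaxation loses nothing.

In the next two theorems, $g$ is any feasible polynomial, $\mathcal B\subseteq\mathcal C$, and
$$\eta=\sum_{S\in\mathcal C\setminus\mathcal B}\mu(S)\,|v(S)-g(S)|$$
is the error of $g$ outside $\mathcal B$. We let $\hat g$ be any feasible minimizer of $\langle|v-f|\rangle$.

**Theorem 9** (Optimal robustness). If $\ell=1$ and $\mu(\mathcal B)<1$, then
$$\|\hat g-g\|_\mu\le\frac{2\eta}{1-\mu(\mathcal B)}.$$
In particular, for every $d$, first-order LAD-Shap tolerates every mass that any index tolerates.

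By Proposition 13 below, the left side is the Euclidean distance between the two score vectors.

**Theorem 10.** Let $c_\ell=\ell^{-2}38^{-\ell}$. For every order $\ell$ and every $d$, if $\mu(\mathcal B)<c_\ell^2/4$, then
$$\|\hat g-g\|_\mu\le\frac{2\eta}{c_\ell-2\sqrt{\mu(\mathcal B)}}.$$

Exponential decay in $\ell$ is unavoidable by Theorem 8. However, our constant is far below $r_\ell$, and we claim no optimality for $\ell\ge2$.

## 5 Contrasting LAD-Shap with Other Indices

**Comparison with Banzhaf Weights:** Give every coalition weight $2^{-d}$. A nonzero linear function is nonzero on at least half of the coalitions, so some index tolerates every mass below $1/4$. The absolute loss does not.

To see this, let $d$ be even, take $f\in\mathcal P_1^0$ with coefficients $\pm1$, and let $\mathcal B$ be the event that $|f|$ exceeds $1.17$ standard deviations. By the central limit theorem, the weight of $\mathcal B$ tends to $0.242\ldots<1/4$, while its share of $\sum_S|f(S)|$ tends to $e^{-1.17^2/2}>1/2$. For large $d$, the game $v=f\mathbf 1_{\mathcal B}$ is thus fitted better by $f$ than by $0$. This is the Gaussian obstruction identified by Dwork et al. (2007).

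**Comparison with the Prenucleolus:** The prenucleolus is the feasible $f\in\mathcal P_1$ that lexicographically minimizes the excesses $v(S)-f(S)$, sorted in decreasing order (see Schmeidler, 1969). Changing the loss connects it to the Shapley value.

**Proposition 11.** For $\beta>0$, the feasible minimizer $f_\beta\in\mathcal P_1$ of $\langle e^{\beta(v-f)}\rangle$ satisfies efficiency, symmetry and dummy. It tends to the Shapley value as $\beta\to0$ and to the prenucleolus as $\beta\to\infty$.

### 5.1 Examples

**Example 1:** Let $v(S)=w(|S|)$ and $\ell=2$. A symmetric feasible quadratic is determined by its pair score $c$. Let $c^{(s)}$ be the pair score of the quadratic that matches $w$ at sizes $0$, $s$ and $d$. The residual at size $s$ is $\frac12s(d-s)(c-c^{(s)})$, so
$$\langle|v-f|\rangle=\frac d2\sum_{s=1}^{d-1}|c-c^{(s)}|.$$
LAD-Shap therefore returns a median of the $c^{(s)}$, whereas Faith-Shap returns their mean with weights $s(d-s)$.

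The first example of Tsai et al. (2023) has $d=11$ and $w(s)=s-p\binom s2$, except that $w(1)=0$. They argue that the individual and pair scores should be about $1$ and $-p$. For $p=0.1$, Faith-Shap gives $0.95$ and $-0.091$. Nine of the ten numbers $c^{(s)}$ equal $-p$, so LAD-Shap gives exactly $1$ and $-p$.

**Example 2:** Take an additive game and change it arbitrarily on all coalitions with sizes between $0.4d$ and $0.6d$. These are all but an exponentially small fraction of the coalitions, yet their mass tends to $2\log(3/2)<0.82$. For large $d$, first-order LAD-Shap returns the original weights.

## 6 Computation of LAD-Shap

Minimizing the absolute loss is a linear program with one term per coalition. For exact recovery, a sample of the terms suffices. Let $Z=\mu(\mathcal C)=2\sum_{s<d}1/s$, and draw $S_1,\dots,S_n$ independently from $\mu/Z$.

**Proposition 12.** Suppose that $\eta=0$ in Theorem 9 or Theorem 10, and let $\delta>0$ be the denominator in that theorem. If $n\ge64Zd_\ell/\delta^2$, then with probability at least $3/4$, $g$ is the unique feasible minimizer of $\sum_k|v(S_k)-f(S_k)|$.

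At order one, this takes $O\big(d\log d/(1-\mu(\mathcal B))^2\big)$ model evaluations. A majority vote over independent runs makes the failure probability exponentially small.

## 7 Algebraic Properties of the Shapley Kernel

Theorem 9 depends on two exact descriptions of additive games under the kernel.

**Proposition 13.** Let $f=\sum_i\phi_ix_i\in\mathcal P_1^0$ and $p_j=\sum_i\phi_i^j$.

(a) For every even function $H$,
$$\tfrac12\langle H(f)\rangle=\mathbb E\sum_CH(f(C)),$$
where $C$ runs over the cycles of a uniformly random permutation of $[d]\setminus\{1\}$.

(b) The even moments up to order eight are
$$\langle f^2\rangle=p_2,\qquad\langle f^4\rangle=\tfrac12p_2^2,\qquad\langle f^6\rangle=\tfrac12p_2^3-\tfrac12p_2p_4+\tfrac13p_3^2,$$
$$\langle f^8\rangle=\tfrac34p_2^4-2p_2^2p_4+\tfrac43p_2p_3^2+\tfrac56p_4^2-\tfrac43p_3p_5+\tfrac23p_2p_6.$$

The fourth moment depends only on $\|\phi\|_2$, which is false for uniform weights. We use the cycles when one coefficient dominates, and the higher moments when none does, to prove the following.

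**Theorem 14.** For every $f=\sum_i\phi_ix_i\in\mathcal P^0_1$ and every $\mathcal B\subseteq\mathcal C$ with $\mu(\mathcal B)\le1$,
$$\sum_{S\in\mathcal C\setminus\mathcal B}\mu(S)|f(S)|-\sum_{S\in\mathcal B}\mu(S)|f(S)|\ \ge\ \big(1-\mu(\mathcal B)\big)\|\phi\|_2.\tag{4}$$

In words, a family of mass one never carries more than half of $\langle|f|\rangle$. For $d=3$, every $f$ has a family of mass one that carries exactly half, namely the singleton with the largest $|\phi_i|$ and its complement.

## 8 Related Work

**Related work in cooperative game theory:** Solutions that minimize a convex function of the excesses go back to Charnes and Kortanek (1970). The quadratic case was developed by Charnes et al. (1988), Ruiz et al. (1998) and Faigle and Grabisch (2019). Tsai et al. (2023) prove the quadratic case of Theorem 5, and use the equivalent of Eqn. (1) in the normal equations. The limit $\beta\to\infty$ in Proposition 11 follows the known behavior of exponential penalties (Cominetti and San Martín, 1994). Our addition there is that the dummy axiom holds along the whole path.

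**Feature attribution in XAI:** Covert et al. (2021) note that the dummy axiom holds for least squares with the Shapley and Banzhaf kernels, but not for arbitrary kernels. Recent estimators exploit low interaction order (Fumagalli et al., 2026; Uribarri and Matakos, 2026). Their target is the Shapley value itself, so they inherit its sensitivity to gross errors. Wang and Jia (2023) optimize robustness to bounded noise within a class of linear values.

**Robust regression:** Reducing exact recovery to an inequality of the form (4) is standard (He et al., 1990; Candès and Tao, 2005). The new step is proving it for the Shapley kernel up to the identifiability limit. Proposition 13(a) uses the classical cycle weights found in Spitzer (1956). Brakensiek et al. (2021) study Shapley values under random identifications of variables. The support bound behind Theorem 8 is an analogue of the Schwartz–Zippel lemma, and Amireddy et al. (2025) give a version for coalitions of a single size.

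## 9 Conclusion

Among smooth losses, efficiency, symmetry and dummy determine the Shapley kernel, and linearity separately determines the square. Giving up linearity allows the absolute loss, which at order one tolerates as much corruption as any method can. The exact tolerance of LAD-Shap at orders $\ell\ge2$ remains open, and we have not evaluated the index on trained models.

## Appendix A. Organization

Appendix B proves the propositions and Appendix C the theorems. The proof of Theorem 14 uses two elementary claims, which are proved in Appendix D. Throughout, we write
$$\Delta(f)=\langle|f|\rangle-2\langle|f|\mathbf 1_{\mathcal B}\rangle$$
for the left side of Eqn. (4).

## Appendix B. Proof of Propositions

### B.1 Proof of Proposition 4

The substitution does not raise the degree or change the values at $\emptyset$ and $[d]$, so $f_j$ is feasible. Fix $T\subseteq[d]\setminus i$ of size $s$. At both $T$ and $T\cup i$, the function $f_j$ takes the value $f(T\cup i)$ if $j\in T$, and $f(T)$ otherwise.

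If $1\le s\le d-2$, these two coalitions contribute to the average of the $J(f_j)$ the amount
$$(\mu_s+\mu_{s+1})\Big[\tfrac{s}{d-1}L\big(v(T)-f(T\cup i)\big)+\tfrac{d-1-s}{d-1}L\big(v(T)-f(T)\big)\Big].$$
By Eqn. (1), this equals their contribution to $J(f)$. The remaining coalitions are $\{i\}$ and $[d]\setminus i$, where every $f_j$ agrees with $v$. ∎

### B.2 Proof of Proposition 7

The minimizers of the absolute loss form a nonempty compact convex set, so LAD-Shap is uniquely defined. Efficiency is built in. Symmetry and the rule for $cv+g$ follow from uniqueness.

Let $i$ be a dummy and $f$ the output. By Proposition 4 for the absolute loss, every $f_j$ is also a minimizer. By Proposition 4 for the square, some $f_j$ has $\|v-f_j\|_\mu\le\|v-f\|_\mu$. Hence $f=f_j$.

Now let $\ell=1$, let $i$ be any feature, and suppose that its score is below all its marginal contributions. Then $e=v-f$ satisfies $e(T\cup i)>e(T)$ for all $T\not\ni i$. Optimality gives subgradients $z(S)\in\partial|\cdot|(e(S))$ with $\langle zg\rangle=0$ for
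$$g=x_i-\frac1{d-1}\sum_{j\ne i}x_j.\tag{5}$$
Put $z(\emptyset)=z([d])=0$. By Eqn. (1), $\langle zg\rangle$ is a combination with positive coefficients of the differences $z(T\cup i)-z(T)$. These are nonnegative, and the one for $T=\emptyset$ equals $1$, a contradiction. Applying this to $-v$ gives the upper bound. ∎

### B.3 Proof of Proposition 11

Elements of $\mathcal P_1^0$ change sign under complementation, so $\langle v-f\rangle$ is the same for all feasible $f$. Thus $f_\beta$ is the unique minimizer for the loss $(e^{\beta r}-1-\beta r)/\beta^2$. Symmetry follows from uniqueness and dummy from Proposition 4. As $\beta\to0$, these convex objectives converge pointwise to the strictly convex least squares objective, so their minimizers converge to its minimizer.

Let $f^*$ be the prenucleolus. Comparing objective values gives $\max_{\mathcal C}(v-f_\beta)\le\max_{\mathcal C}(v-f^*)+O(1/\beta)$. Together with efficiency, this bounds $f_\beta$ as $\beta\to\infty$.

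Suppose that a subsequence tends to $f\ne f^*$, and put $g=f^*-f$. Let $M$ and $M^*$ be the maxima of $v-f$ and $v-f^*$ on $\{g\neq0\}$. All other excesses of $f$ and $f^*$ coincide, so $M^*\le M$. Where $g<0$, we have $v-f<v-f^*\le M$. Hence $M$ is attained only where $g>0$, and eventually $\langle e^{\beta(v-f_\beta)}g\rangle>0$ along the subsequence. This contradicts the optimality of $f_\beta$. ∎

### B.4 Proof of Proposition 12

The proofs of Theorems 9 and 10 show that $\Delta(f)\ge\delta\|f\|_\mu$ on $\mathcal P^0_\ell$. Let $\epsilon=1-2\cdot\mathbf 1_{\mathcal B}$ and $\hat\Delta(f)=\frac Zn\sum_k\epsilon(S_k)|f(S_k)|$, so that $\mathbb E\hat\Delta=\Delta$.

By symmetrization, the expected one-sided uniform deviation is at most twice the Rademacher average. By contraction, composing with the 1-Lipschitz maps $\pm|\cdot|$ does not increase that average (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9). With independent random signs $\sigma_k$,
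$$\mathbb E\sup_{\|f\|_\mu\le1}\big(\Delta(f)-\hat\Delta(f)\big)\le\frac{2Z}n\,\mathbb E\sup_{\|f\|_\mu\le1}\sum_k\sigma_kf(S_k)\le2\sqrt{\frac{Zd_\ell}n}\le\frac\delta4.$$
The second step is Cauchy–Schwarz in an orthonormal basis of $\mathcal P_\ell^0$.

By Markov's inequality, with probability at least $3/4$ we have $\hat\Delta(f)>0$ for all nonzero $f$. The sample loss of $g+f$ exceeds that of $g$ by at least $n\hat\Delta(f)/Z$. ∎

### B.5 Proof of Proposition 13

(a) Complementation preserves $\mu$ and changes the sign of $f$. So $\frac12\langle H(f)\rangle$ is the sum of $\mu(T)H(f(T))$ over nonempty $T\subseteq[d]\setminus\{1\}$. Such a set of size $s$ is a cycle with probability $(s-1)!(d-1-s)!/(d-1)!=\mu_s$.

(b) Put $q=t(1-t)$. Under $\mathbb P_t$, $f$ has mean zero and cumulants $k_j=\kappa_jp_j$, where the Bernoulli cumulants satisfy $\kappa_{j+1}=q\kappa_j'$. Explicitly,
$$\kappa_2=q,\quad\kappa_3=q(1-2t),\quad\kappa_4=q(1-6q),\quad\kappa_5=\kappa_3(1-12q),\quad\kappa_6=q(1-30q+120q^2).$$
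The moments of orders $2,4,6,8$ are
$$k_2,\qquad3k_2^2+k_4,\qquad15k_2^3+15k_2k_4+10k_3^2+k_6,$$
$$105k_2^4+210k_2^2k_4+280k_2k_3^2+35k_4^2+56k_3k_5+28k_2k_6+k_8.$$
Insert these in Eqn. (2). The terms $k_4,k_6,k_8$ contribute nothing, since $\int_0^1\kappa_j/q=\kappa_{j-1}(1)-\kappa_{j-1}(0)=0$ for $j\ge3$. For the other terms, use $(1-2t)^2=1-4q$ and $\int_0^1q^j=\frac16,\frac1{30},\frac1{140}$ for $j=1,2,3$. ∎

## Appendix C. Proof of Theorems

### C.1 Proof of Theorem 5

**Sufficient condition:** If $L_S=\mu(S)L$, symmetry follows from uniqueness and dummy from Proposition 4. If $L$ is quadratic, Eqn. (3) is linear.

**Necessary condition:** We use the three axioms in turn.

*Symmetry.* For $\lambda\in\mathbb R$, put $e(S)=\psi_S^{-1}((-1)^{|S|}\lambda)$ on $\mathcal C$ and $e(\emptyset)=e([d])=0$. Let $v$ be the degree-$d$ term of the polynomial $e$. Then $f=v-e$ is feasible at order $d-1$. It satisfies Eqn. (3), because $\sum_S(-1)^{|S|}g(S)=0$ for all $g\in\mathcal P_{d-1}$. Since $v$ is symmetric, so are $f$ and $e$. As $\lambda$ is arbitrary, $\psi_S$ depends only on $s=|S|$, and we call it $\psi_s$.

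*Dummy.* Fix $r\in\mathbb R$ and $1\le s\le d-2$. Let $v(S)=r$ if $|S\setminus d|=s$, and $v(S)=0$ otherwise. By dummy, symmetry and efficiency, the first-order fit is zero. Apply Eqn. (3) to the function in Eqn. (5) with $i=d$. This gives $(d-1-s)\psi_{s+1}(r)=s\psi_s(r)$. By Eqn. (1), $\psi_s=\mu_s\psi$ for a single $\psi$.

*Linearity.* Let $v_1$ equal $r$ on the singletons, let $v_2$ equal $r'$ on $\{1\}$ and $[d]\setminus1$, and let both vanish elsewhere. By Eqn. (3), both have first-order fit zero. By linearity, so does $v_1+v_2$. For this game, Eqn. (3) reduces to $\psi(r+r')=\psi(r)+\psi(r')$. A continuous additive function is linear. ∎

### C.2 Proof of Theorem 8

**Necessary condition:** Let $f=\prod_{k=1}^\ell(x_{2k-1}-x_{2k})$ and $v=f_+$. Then $v$ differs from $0$ on $\{f=1\}$, and from $f$ on $\{f=-1\}$. Each family has mass $r_\ell$. An index cannot return both $0$ and $f$.

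**Sufficient condition:** We show that every nonzero $f\in\mathcal P^0_\ell$ has $\mu\{f\ne0\}\ge2r_\ell$. It follows that minimizing the mass of disagreement over feasible polynomials tolerates every $\rho<r_\ell$.

For integers $\alpha,\beta\ge0$ and a function $f$ of $n$ binary variables, define
$$M_{\alpha,\beta}(f)=\sum_{T:\,f(T)\ne0}\mathrm B(\alpha+|T|,\ \beta+n-|T|),$$
where $\mathrm B=\infty$ if an argument is zero. We prove by induction on $n$ that every nonzero $f$ of degree at most $k$ satisfies
$$M_{\alpha,\beta}(f)\ge\min_{a+b+c\le k}2^c\,\mathrm B(\alpha+a+c,\ \beta+b+c),\tag{6}$$
where $a,b,c$ are nonnegative integers. This is clear if $n=0$ or if the left side is infinite, so we exclude these cases. Then $n-1+\alpha+\beta>0$.

Form a list of functions of $n-1$ variables by substituting for $x_n$ each other variable once, the constant $1$ a total of $\alpha$ times, and the constant $0$ a total of $\beta$ times. For $T\subseteq[n-1]$, put $p=\alpha+|T|$ and $p'=\beta+n-1-|T|$. At $T$, there are $p$ substitutions that read $f(T\cup n)$ and $p'$ that read $f(T)$.

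If $pp'=0$, the coalition being read has infinite weight, so all listed functions vanish at $T$. Otherwise,
$$\tfrac p{p+p'}\mathrm B(p,p')=\mathrm B(p+1,p'),\qquad\tfrac{p'}{p+p'}\mathrm B(p,p')=\mathrm B(p,p'+1).$$
Hence the average of $M_{\alpha,\beta}$ over the list is at most $M_{\alpha,\beta}(f)$. If no listed function is identically zero, induction gives Eqn. (6). Otherwise one of the following holds.

1. $f=x_ng$ or $f=(1-x_n)g$, with $\deg g\le k-1$. Then $M_{\alpha,\beta}(f)$ equals $M_{\alpha+1,\beta}(g)$ or $M_{\alpha,\beta+1}(g)$, and induction applies.
2. $f=x_j(1-x_n)g+x_n(1-x_j)h$, where $g,h$ involve neither $x_j$ nor $x_n$. Here $\deg g,\deg h\le k-1$ and $\deg(g+h)\le k-2$, and
$$M_{\alpha,\beta}(f)=M_{\alpha+1,\beta+1}(g)+M_{\alpha+1,\beta+1}(h).$$
If both $g$ and $h$ are nonzero, induction applies with $c$ increased by one. If one is zero, the other has degree at most $k-2$, and induction applies with $a$ and $b$ increased by one.

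Finally, take $\alpha=\beta=0$, $k=\ell$ and $q=t(1-t)$. By the AM–GM inequality and $1\ge\sqrt q\ge2q$,
$$2^c\mathrm B(a+c,b+c)=\int_0^1\frac{t^a(1-t)^b+t^b(1-t)^a}2\,(2q)^c\,\frac{dt}q\ge\int_0^1(2q)^\ell\,\frac{dt}q=2r_\ell.\qquad∎$$

### C.3 Proof of Theorem 14

Assume $\phi\ne0$. For $u>0$, let $\Lambda_u(y)=|y|-2(|y|-u)_+$. Since $|f|\mathbf 1_{\mathcal B}\le u\mathbf 1_{\mathcal B}+(|f|-u)_+$,
$$\Delta(f)\ge\langle\Lambda_u(f)\rangle-2u\,\mu(\mathcal B).$$
It therefore suffices to find $u\ge\|\phi\|_2/2$ such that
$$\tfrac12\langle\Lambda_u(f)\rangle\ge u.\tag{7}$$
We may rescale $\phi$ by any nonzero constant and permute its entries.

**(1) Some $\phi_i^2\ge p_2/3$:** Normalize so that $\phi_1=1$ and $m:=p_2/2\in[\frac12,\frac32]$. Put
$$k=m-1,\qquad u=1+\tfrac15k|k|,\qquad\tau=u-\tfrac15m^2,\qquad\Gamma(y)=\Lambda_u(y)-\tfrac15(2my^2-y^4).$$

**Claim 15.** If $y_1+\dots+y_n=1$, then $\sum_i\Gamma(y_i)\ge\tau$.

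For the cycles in Proposition 13(a), the numbers $-f(C)$ sum to $\phi_1=1$. Hence $\frac12\langle\Gamma(f)\rangle\ge\tau$. By Proposition 13(b), $\frac12\langle f^2\rangle=m$ and $\frac12\langle f^4\rangle=m^2$. Therefore
$$\tfrac12\langle\Lambda_u(f)\rangle\ge\tau+\tfrac15(2m^2-m^2)=u.$$
Moreover, $2u\ge1.9>\sqrt3\ge\|\phi\|_2$.

**(2) All $\phi_i^2<p_2/3$:** Normalize so that $p_2=2$, and let $b=\max_i|\phi_i|$, so $b^2<2/3$. Take $u=0.9$, which exceeds $\|\phi\|_2/2$.

**Claim 16.** For all real $y$, $\ \Lambda_{0.9}(y)\ge2.34y^2-2.3y^4+0.8y^6-0.1y^8$.

By Proposition 13(b), $\frac12\langle f^2\rangle=\frac12\langle f^4\rangle=1$ and
$$\tfrac12\langle8f^6-f^8\rangle=10-\tfrac5{12}p_4^2-\tfrac23p_6+\tfrac23p_3p_5.$$
We have $p_4\le2b^2$ and $p_6\le2b^4$. The Chebyshev bound $|4y^3-3b^2y|\le b^3$ on $[-b,b]$ gives $|4p_5-3b^2p_3|\le2b^3$, so
$$48b^2p_3p_5\ge-(4p_5-3b^2p_3)^2\ge-4b^6.$$
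Thus $\frac12\langle8f^6-f^8\rangle\ge10-\frac{55}{18}b^4\ge10-\frac{110}{81}>8.6$. Claim 16 now gives
$$\tfrac12\langle\Lambda_{0.9}(f)\rangle\ge2.34-2.3+0.86=0.9,$$
which is Eqn. (7). ∎

### C.4 Proof of Theorem 9

Put $f=\hat g-g$ and $e=v-g$. Use $|e-f|-|e|\ge-|f|$ on $\mathcal B$, and $|e-f|-|e|\ge|f|-2|e|$ elsewhere. By optimality of $\hat g$,
$$0\ge\langle|e-f|\rangle-\langle|e|\rangle\ge\Delta(f)-2\eta.\tag{8}$$
Theorem 14 and Proposition 13(b) give $\Delta(f)\ge(1-\mu(\mathcal B))\|f\|_\mu$, which proves the bound. Taking $\eta=0$ shows that every mass below $r_1=1$ is tolerated. By Theorem 8, no index tolerates more. ∎

### C.5 Proof of Theorem 10

Let $f\in\mathcal P^0_\ell$ and $q=t(1-t)$. Then $A(t)=\mathbb E_tf^2/q$ and $D(t)=\mathbb E_tf^4/q$ are polynomials of degrees at most $2\ell-2$ and $4\ell-2$, nonnegative on $[0,1]$. Expanding $A$ in Legendre polynomials, which are bounded by one, gives
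$$\max_{[0,1]}A\le(2\ell-1)^2\int_0^1A\le4\ell^2\|f\|_\mu^2.$$

If $\min(t,1-t)\ge\lambda$, hypercontractivity gives $\mathbb E_tf^4\le(9/\lambda)^\ell(\mathbb E_tf^2)^2$ (O'Donnell, 2014, Theorem 10.21). Hence on $[0.1,0.9]$,
$$D\le90^\ell qA^2\le4\ell^4\,90^\ell\|f\|_\mu^4.$$
A polynomial of degree at most $n$ bounded by one on $[-1,1]$ is bounded on $[-\frac54,\frac54]$ by the Chebyshev value $T_n(5/4)\le2^n$. Therefore
$$\langle f^4\rangle=\int_0^1D\le\ell^4\,1440^\ell\|f\|_\mu^4\le c_\ell^{-2}\|f\|_\mu^4.$$

Hölder's inequality $\langle f^2\rangle^3\le\langle|f|\rangle^2\langle f^4\rangle$ yields $\langle|f|\rangle\ge c_\ell\|f\|_\mu$. By Cauchy–Schwarz, $\Delta(f)\ge(c_\ell-2\sqrt{\mu(\mathcal B)})\|f\|_\mu$. Eqn. (8), which holds at every order, completes the proof. ∎

## Appendix D. Proof of Claims

### D.1 Proof of Claim 15

We have $|k|\le\frac12$, $0.95\le u\le1.05$ and $\tau\ge0.6$. The function $\Gamma$ is even, with $\Gamma(0)=0$.

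**(1) At most two terms:** Write them as $1+z$ and $-z$ with $z\ge-\frac12$, and put $W=z(1+z)$. Their squares sum to $1+2W$, and their fourth powers to $1+4W+2W^2$. Hence
$$G:=\Gamma(1+z)+\Gamma(z)-\tau=\Lambda_u(1+z)+\Lambda_u(z)-u+\tfrac25(W-k)^2-\tfrac15k^2.$$
The quantity $G+2(z-u)_+$ takes the following values.

| | $1+z\le u$ | $1+z>u$ |
|---|---|---|
| $k\ge0$ | $2z_++\frac25W(W-2k)$ | $\frac25(W-k)^2$ |
| $k<0$ | $\frac25(W-k)^2$ | $2(-z)_++\frac25W(W-2k)$ |

The product $W(W-2k)$ is negative only if $W$ has the sign of $k$ and $|W|<1$. In that case $z$ has the same sign, $z<1$, and $W(W-2k)\ge-|W|\ge-2|z|$. So all four entries are nonnegative, and $G\ge0$ when $z\le u$.

If $w=z-u>0$, then $W-\frac12\ge1+2w$. Both entries in the right column are then at least $\frac25(1+2w)^2\ge\frac{16}5w\ge2w$, so again $G\ge0$.

**(2) Properties of $\Gamma$:** Call a term $y$ *small* if $|y|\le u$, and *large* otherwise.

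(i) On $[0,u]$, $\Gamma'(y)=1-\frac45y(m-y^2)>0$. Also $\Gamma(\frac13)\ge0.26$ and $\Gamma(\frac23)\ge0.43$.

(ii) If $y,z\ge0$ and $y+z\le\frac23$, then
$$\Gamma(y)+\Gamma(z)-\Gamma(y+z)\ge\tfrac45yz\big(m-(y+z)^2\big)\ge0.$$

(iii) If $y\ge u$, then using $y\le y^2/3+3/4$ and completing the square,
$$\Gamma(y)=\tau+u-y+\tfrac15(y^2-m)^2\ge\tau-\big(\tfrac29+\tfrac13k-\tfrac15k|k|\big)\ge\tau-0.34\ge0.26.$$

(iv) If $y>u$, then $\Gamma''(y)=\frac{12}5y^2-\frac45m\ge0.96$.

In particular, $\Gamma\ge0$ everywhere, and $\Gamma(y)\ge0.26$ whenever $|y|\ge\frac13$.

**(3) At least three terms:** Take a counterexample with the fewest terms. By (1), it has at least three. Replacing two terms by their sum must increase $\sum\Gamma$. So by (i) and (ii), any two small terms have the same sign, and their absolute values sum to more than $\frac23$. Again by (i) and (ii), two such terms contribute at least $\Gamma(\frac23)\ge0.43$.

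If all terms were small, they would be positive, and the two smallest would sum to at most $\frac23$. So there is a large term, which contributes at least $\tau-0.34$. The other terms must then contribute less than $0.34$. They cannot include two small terms, or two terms of absolute value at least $\frac13$.

Hence there are exactly three terms: two large ones $y_1,y_2$, and one of absolute value less than $\frac13$. Then $\frac23<y_1+y_2<\frac43$, so $y_1$ and $y_2$ have opposite signs and their absolute values differ by more than $\frac23$. By (iii) and (iv),
$$\Gamma(y_1)+\Gamma(y_2)\ge2\,\Gamma\Big(\frac{|y_1|+|y_2|}2\Big)+\frac{0.96}4\cdot\frac49\ge(\tau-0.34)+0.26+0.1>\tau.$$
This is a contradiction. ∎

### D.2 Proof of Claim 16

Both sides are even, so let $y\ge0$.

For $y\le0.9$, it suffices to show that $h(y)=2.34y-2.3y^3+0.8y^5\le1$. On this interval $h''(y)=y(16y^2-13.8)\le0$. Since $h(0.68)<0.985$ and $|h'(0.68)|<0.005$, the tangent line at $0.68$ gives $h<0.99$.

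For $y\ge0.9$, we have $\Lambda_{0.9}(y)=1.8-y\ge1.175-0.4y^2$. With $z=y^2-2$, ten times the difference between the two sides of the claim is therefore at least
$$y^8-8y^6+23y^4-27.4y^2+11.75=(z^2-0.7)^2+0.4(z+0.75)^2+0.235>0.\qquad∎$$
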